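# Limit Laws for Inference on Multisample, High-Dimensional Mean Vectors with Fixed Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** Aoshima and Yata (2015) proved that the bias-corrected squared error of a linear combination of sample means is asymptotically normal when the dimension $p$ and all sample sizes diverge. They assumed a fourth-moment condition and that no eigenvalue dominates. For Gaussian data the sample sizes need not diverge. We ask what happens under their two conditions when $p\to\infty$ and the sample sizes are fixed. Normality fails: for data built from Kerdock codes, the limit is a finite sum of random signs. However, in every subsequential limit the standardized inner products of the observations are conditionally independent and share their first three moments with the normal law. This leads to two sharp constants. Let $n$ be the smallest sample size. The worst limiting error of the normal approximation is asymptotic to $1/(\sqrt{\pi}\,n)$ as $n$ grows, whether the variance is known or is estimated by the extended cross-data-matrix (ECDM) methodology. For known variance and each $n$, the worst limiting probability of a deviation of $t$ standard deviations, multiplied by $t^4$, has upper limit $4/\{n(n-1)\}$ as $t\to\infty$. We give corrections of the confidence region, the test and the sample size formula that are valid as $p\to\infty$ for sufficiently large fixed sample sizes.

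## 1 Introduction

In high-dimension, low-sample-size (HDLSS) data, there may be thousands of variables and only ten or twenty observations. It is then natural to let $p\to\infty$ with the sample sizes held fixed, as in Hall et al. (2005).

Let $\pi_1,\dots,\pi_k$ be independent $p$-variate populations with means $\mu_i$ and covariance matrices $\Sigma_i\ne O$. From $\pi_i$ we observe
$$x_{ij}=\Gamma_iw_{ij}+\mu_i,\qquad j=1,\dots,n_i\ \ (n_i\ge4),$$
where $\Gamma_i$ is a $p\times r_i$ matrix with $\Gamma_i\Gamma_i^T=\Sigma_i$, and $w_{i1},w_{i2},\dots$ are i.i.d. with mean zero and covariance $I_{r_i}$. Let $\lambda_{i1}$ be the largest eigenvalue of $\Sigma_i$ and put $F_i=\mathrm{tr}(\Sigma_i^2)^{1/2}$. We consider two conditions, which are (A-v) and (A-vi) of Aoshima and Yata (2015):

**(A-i)** The coordinates $w_s$ of each $w_{ij}$ have uniformly bounded fourth moments, and $E(w_s^2w_t^2)=1$ and $E(w_sw_tw_uw_v)=0$ whenever $s\ne t,u,v$.

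**(A-ii)** $\lambda_{i1}/F_i\to0$ as $p\to\infty$ for $i=1,\dots,k$.

The parameter is $\mu=\sum_ib_i\mu_i$, where $k$ and the nonzero scalars $b_i$ are fixed. Write $\mathbf n=(n_1,\dots,n_k)$, and let $\bar x_i$ and $S_i$ be the sample mean and the unbiased sample covariance matrix. Put
$$T_{\mathbf n}=\sum_ib_i\bar x_i,\qquad \widehat\Sigma_{\mathbf n}=\sum_i\frac{b_i^2\mathrm{tr}(S_i)}{n_i},\qquad D=\|T_{\mathbf n}-\mu\|^2-\widehat\Sigma_{\mathbf n}.$$
Then $D$ has mean zero and variance
$$K=2\sum_i\frac{b_i^4\mathrm{tr}(\Sigma_i^2)}{n_i(n_i-1)}+4\sum_{i<j}\frac{b_i^2b_j^2\mathrm{tr}(\Sigma_i\Sigma_j)}{n_in_j}.$$
The estimator $\widehat K$ replaces $\mathrm{tr}(\Sigma_i\Sigma_j)$ by $\mathrm{tr}(S_iS_j)$ and $\mathrm{tr}(\Sigma_i^2)$ by the ECDM estimator, which we recall in Section 3. Let $Z$ be a standard normal variable with c.d.f. $\Phi$, density $\phi$ and upper $\alpha$ point $z_\alpha$. We write "$\Rightarrow$" for convergence in distribution. The following results are known.

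**Theorem 1** (Aoshima and Yata 2011) *Let the populations be Gaussian, with eigenvalues bounded away from zero, $\mathrm{tr}(\Sigma_i^2)=O(p)$ and $\mathrm{tr}(\Sigma_i^4)=o(p^2)$. Then $\|T_{\mathbf n}-\mu\|^2$, standardized by its mean and variance, converges in distribution to $Z$ as $p\to\infty$. The $n_i$s may be fixed or may diverge.*

**Theorem 2** (Aoshima and Yata 2015) *Under* (A-i) *and* (A-ii), *$D/K^{1/2}\Rightarrow Z$ and $D/\widehat K^{1/2}\Rightarrow Z$ when $p$ and all the $n_i$s diverge.*

For Gaussian populations satisfying (A-ii), $D/K^{1/2}\Rightarrow Z$ holds for fixed $n_i$s as well, since it is a Gaussian quadratic form whose eigenvalues tend to zero uniformly. Theorem 2 weakens the distributional assumption but gives up fixed sample sizes. We ask whether that loss is necessary and, if so, exactly how wrong the normal approximation can be.

More general limit theorems do not settle this question. Xu et al. (2014) gave an invariance principle under moments of order $2+\delta$. Wang and Xu (2022) found all limit laws of the statistic of Chen and Qin (2010) without an eigenvalue condition. Both let the sample sizes diverge. The normal approximation bound of Döbler and Peccati (2019) for degenerate U-statistics contains a term of order $n^{-1/2}$. Li (2023) proposed $t$-tests for fixed sample sizes, which rest on a normal limit as $p\to\infty$. In other settings, Pruss (1998) showed that independence of a fixed finite order does not imply the central limit theorem, and Chan et al. (2019) proved the semicircle law for Gram matrices of random codewords.

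In Section 2, we show that normality fails and describe the structure that survives. In Section 3, we obtain sharp constants for the error at the center and in the tails. In Section 4, we apply them to confidence regions and tests. In Section 5, we treat sample size determination. In Section 6, we give a numerical example. The proofs are in the Appendix.

## 2 Limit Laws for Fixed Sample Sizes

List the centered observations $x_{ij}-\mu_i$ as $y_1,\dots,y_{n_*}$, where $n_*=\sum_in_i$. Let $e=\{s,t\}$ range over the pairs of distinct indices. If $y_s$ comes from $\pi_i$ and $y_t$ from $\pi_j$, put
$$a_e=\begin{cases}2b_i^2/\{n_i(n_i-1)\}&(i=j),\\ 2b_ib_j/(n_in_j)&(i\ne j),\end{cases}\qquad U_e=\frac{a_ey_s^Ty_t}{K^{1/2}},\qquad c_e=\frac{a_e\mathrm{tr}(\Sigma_i\Sigma_j)^{1/2}}{K^{1/2}}.$$
Then $D/K^{1/2}=\sum_eU_e$, $E(U_e^2)=c_e^2$ and $\sum_ec_e^2=1$. Let
$$n=\min_in_i,\qquad N=n(n-1)/2,\qquad \gamma=\max_e|c_e|.$$
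Each value of $c_e$ is shared by at least $N$ pairs, so that
$$\sum_ec_e^4\le\gamma^2\le 1/N.\tag{1}$$

**Theorem 3** *Assume* (A-i) *and* (A-ii), *and fix $\mathbf n$. Every sequence $p\to\infty$ has a subsequence along which $c_e\to\bar c_e$ and $(U_e)_e\Rightarrow(\bar c_eX_e)_e$, where the $X_e$s have the following structure. There are i.i.d. uniform variables $\xi=(\xi_1,\dots,\xi_{n_*})$ given which the $X_e$s are independent. The conditional law of $X_{\{s,t\}}$ depends only on $\xi_s$, $\xi_t$ and the two populations, and*
$$E(X_e\mid\xi)=0,\qquad E(X_e^2\mid\xi)=1,\qquad E(X_e^3\mid\xi)=0,\qquad E(X_e^4)\le3.\tag{2}$$

Note that the conditional skewness vanishes although (A-i) does not require any third moment to vanish.

The simplest variables satisfying Eq. 2 are independent symmetric signs $\varepsilon_e$. Put $S_0=\sum_ec_e\varepsilon_e$. This limit does occur.

**Theorem 4** *There is a population satisfying* (A-i) *and* (A-ii) *such that, if every $\pi_i$ is a translate of it, then the $c_e$s do not depend on $p$ and $D/K^{1/2}\Rightarrow S_0$ as $p\to\infty$ for every fixed $\mathbf n$.*

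In this population, $w_{ij}$ is a random word of a Kerdock code (Kerdock 1972), written with entries $\pm1$. We call it the *Kerdock population*. It shows that Theorem 2 is false for every fixed $\mathbf n$.

**Remark 1** Studentization does not help. For the Kerdock population, the limit of $(D/K^{1/2},\widehat K/K)$ takes finitely many values, so no $t$-distribution appears.

**Remark 2** No finite order of independence restores normality. Let $m\ge3$ be odd and let $q$ be a power of 2. Let $f$ be a uniformly random polynomial of degree at most $m$ over the finite field $\mathbb F_q$, and let $\mathrm{Tr}$ be the trace to $\mathbb F_2$. Any $m+1$ of the signs $w_s=(-1)^{\mathrm{Tr}f(s)}$, $s\in\mathbb F_q$, are independent. The difference of two independent such polynomials has degree $m$ with probability $1-1/q$. In that case Weil's bound (Lidl and Niederreiter 1997, Theorem 5.38) gives $|w^Tw'|\le(m-1)q^{1/2}$. With $\Gamma_i=I_q$, the variable $|D|/K^{1/2}$ thus stays below a constant with probability tending to one, and it has no normal limit. The choice $m=7$ satisfies the eighth-order factorization of moments used by Chen and Qin (2010).

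The Kerdock population is extremal at every sample size in the following sense.

**Theorem 5** *Assume* (A-i) *and* (A-ii), *and fix $\mathbf n$. If $f$ has a continuous nondecreasing third derivative, then*
$$\liminf_{p\to\infty}\big[E\{f(D/K^{1/2})\}-E\{f(S_0)\}\big]\ge0.$$
*If also $f(x)=o(x^4)$ as $|x|\to\infty$, the difference tends to zero for the Kerdock population.*

The corresponding property of signs among independent summands is classical; see Eaton (1970) and Denuit et al. (1998). Theorem 3 makes it applicable to the dependent inner products, and Theorem 4 shows that the bound is attained.

## 3 Accuracy of the Normal Approximation

### 3.1 The Center

We first recall the ECDM estimator. For $1\le s<t\le n_i$, let $A$ consist of the $\lceil n_i/2\rceil$ cyclically consecutive indices ending at $\lfloor(s+t)/2\rfloor$, and let $B$ be its complement in $\{1,\dots,n_i\}$. Then $s\in A$ and $t\in B$. With $\bar x_{iA}$ and $\bar x_{iB}$ denoting the means over these sets, the estimator of $\mathrm{tr}(\Sigma_i^2)$ is
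$$W_{in_i}=\frac{2}{n_i(n_i-1)}\sum_{s<t}\frac{|A||B|}{(|A|-1)(|B|-1)}\big\{(x_{is}-\bar x_{iA})^T(x_{it}-\bar x_{iB})\big\}^2.$$

Let $G(x)$ be either $P(D\le xK^{1/2})$ or $P(D\le x\widehat K^{1/2})$. Define
$$\Delta_{\mathbf n}=\sup\ \limsup_{p\to\infty}\ \sup_x|G(x)-\Phi(x)|,$$
where the outer supremum is over all populations satisfying (A-i) and (A-ii).

**Theorem 6** *The following statements hold for both choices of $G$.*

(a) *For each $\epsilon>0$ there is $n_0=n_0(\epsilon,k)$ with the following property. If* (A-i) *and* (A-ii) *hold and $\mathbf n$ is fixed with $n\ge n_0$, then for all sufficiently large $p$*
$$|G(x)-\Phi(x)|\le\gamma\{\phi(x)+\epsilon\}\quad\text{for all }x.$$

(b) *It holds that $n\Delta_{\mathbf n}\to1/\sqrt\pi$ as $n\to\infty$.*

Part (b) is the counterpart, for the present model, of the problem of the asymptotically best Berry–Esseen constant (Esseen 1956). The constant does not depend on $k$ or on the bound for the fourth moments in (A-i).

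**Remark 3** For known $K$ there is an explicit bound at every $\mathbf n$. Apply the Berry–Esseen inequality for independent summands, with the constant 0.56 of Shevtsova (2010), conditionally on $\xi$. Since $E|X_e|^3\le\sqrt3$ and $0.56\sqrt3<1$, Theorem 3 gives $\sup_x|G(x)-\Phi(x)|\le\gamma$ for all sufficiently large $p$.

### 3.2 The Tails

With the same outer supremum, define
$$P_{\mathbf n}(t)=\sup\ \limsup_{p\to\infty}P(|D|\ge tK^{1/2}).$$

**Theorem 7** *For every fixed $\mathbf n$ and $0\le a<t$, it holds that*
$$P_{\mathbf n}(t)\le\frac{E\{(|Z|-a)_+^4\}+2/N}{(t-a)^4}.\tag{3}$$
*Moreover,*
$$\limsup_{t\to\infty}t^4P_{\mathbf n}(t)=\frac2N=\frac4{n(n-1)}\qquad\text{and}\qquad\liminf_{t\to\infty}t^4P_{\mathbf n}(t)\ge\frac1{8N}.$$

Thus the worst-case tail is polynomial even after $p\to\infty$. The factor 2 has a simple meaning. A standardized inner product has limiting fourth moment at most 3, its typical values use up at least 1, and the remainder can be placed far out in the tail.

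**Remark 4** The limit $p\to\infty$ is taken first throughout. The constant $n_0$ is not explicit, and Theorem 7 concerns known $K$ only. We do not claim that every array satisfying Eq. 2 arises as a limit.

## 4 Applications

### 4.1 Confidence Region and Test

Theorem 6 shows that a continuity correction protects against every population in the class. For $\alpha\in(0,1/2)$, consider the region
$$R=\Big\{\mu:\ \big|\,\|T_{\mathbf n}-\mu\|^2-\widehat\Sigma_{\mathbf n}\big|\le(z_{\alpha/2}+1.5/n)\widehat K^{1/2}\Big\},$$
and the test that rejects $\mu=0$ when $\|T_{\mathbf n}\|^2-\widehat\Sigma_{\mathbf n}>(z_\alpha+1.5/n)\widehat K^{1/2}$. Without the term $1.5/n$, these are the procedures of Aoshima and Yata (2015, Section 4).

**Corollary 1** *There is $n_0=n_0(\alpha,k)$ such that the following holds under* (A-i) *and* (A-ii) *for every fixed $\mathbf n$ with $n\ge n_0$. For all sufficiently large $p$, the region $R$ has coverage at least $1-\alpha$ and the test has size at most $\alpha$.*

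### 4.2 Small Levels

Very small levels arise, for example, when many gene sets are tested. No bounded correction of the normal quantile is then sufficient for $D/K^{1/2}$.

**Corollary 2** *For every fixed $\mathbf n$ and $\alpha\in(0,1/2)$, the critical value*
$$t_\alpha=z_{\alpha/2}+\Big(\frac{24}{z_{\alpha/2}^4}+\frac2{N\alpha}\Big)^{1/4}$$
*satisfies $P_{\mathbf n}(t_\alpha)\le\alpha$. As $\alpha\to0$, every $t$ with $P_{\mathbf n}(t)\le\alpha$ satisfies $t\ge\{1/2+o(1)\}t_\alpha$.*

## 5 Sample Size Determination

For a given bandwidth $\delta>0$, let
$$R_{\mathbf n}=\big\{\mu:\ \big|\,\|T_{\mathbf n}-\mu\|^2-\widehat\Sigma_{\mathbf n}\big|\le\delta\big\},\qquad C_i=\frac{\sqrt2\,z_{\alpha/2}}{\delta}|b_i|F_i^{1/2}\sum_j|b_j|F_j^{1/2}+1.$$
Aoshima and Yata (2015, Theorem 7) showed that $n_i\ge C_i$ gives asymptotic coverage at least $1-\alpha$ under (A-i) and (A-ii), provided $\delta=o(\min_iF_i)$. That proviso makes every $C_i$ diverge. When the $C_i$s are bounded the conclusion can fail, as Section 6 shows. One more observation per population repairs it once the samples exceed a fixed size.

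**Corollary 3** *Let $0<\alpha\le1/3$. There is $n_0=n_0(\alpha,k)$ with the following property. Assume* (A-i) *and* (A-ii), *and let $\mathbf n$ be fixed with $n_i\ge\max\{C_i+1,n_0\}$ for all $i$ and all large $p$. Then $P(\mu\in R_{\mathbf n})\ge1-\alpha$ for all sufficiently large $p$.*

## 6 Example

Take $k=1$, $b_1=1$ and the Kerdock population. By Theorem 4, the limiting size of the test that rejects when $\|T_{\mathbf n}\|^2-\widehat\Sigma_{\mathbf n}>z_{0.05}K^{1/2}$ is a binomial probability. Table 1 gives its values. For Gaussian data every entry would be 0.05.

**Table 1** Limiting size at nominal level 0.05 for the Kerdock population

| $n$ | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| size | 0.016 | 0.055 | 0.059 | 0.039 | 0.044 | 0.066 |

Next, let $\alpha=0.1$ and $\delta=\sqrt2z_{0.05}F_1/5$, so that $C_1=6$, and take $n=6$. In the limit, $R_{\mathbf n}$ covers $\mu$ when a sum of 15 independent signs has absolute value at most $3\sqrt2z_{0.05}\approx6.98$. The coverage tends to $1-3882/2^{15}\approx0.882$, which is below 0.9.

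## Appendix

We write $\mathrm i=\sqrt{-1}$ and $\|\cdot\|_F$ for the Frobenius norm. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

**Lemma 1** *Let $w$ and $w'$ have mean zero and identity covariance and satisfy* (A-i). *Let $g$ and $g'$ be complex variables of modulus at most one, with $(w,g)$ independent of $(w',g')$. Let $h=w^TMw'$, where $\|M\|_F^2=\rho\le1$ and $M$ has operator norm $\eta$. Then*
$$|E(hgg')|+|E\{(h^2-\rho)gg'\}|+|E(h^3gg')|+|E(h^4)-3\rho^2|\le C\eta,$$
*where $C$ depends only on the bound for the fourth moments.*

*Proof* By (A-i), the variables $w_sw_t$ $(s<t)$ and $w_s^2-1$ are orthogonal with bounded norms. Bessel's inequality gives, for any square integrable $f$,
$$\|E(fw)\|^2\le E|f|^2,\qquad\|E\{f(ww^T-I)\}\|_F^2\le CE|f|^2.\tag{4}$$
By the singular value decomposition, $h=\sum_a\sigma_au_au'_a$. Here $0\le\sigma_a\le\eta$, $\sum_a\sigma_a^2=\rho$, and $u$, $u'$ are coordinates of $w$, $w'$ along orthonormal systems. Eq. 4 also holds for $u$ and $u'$. We have
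$$E(h^jgg')=\sum_{a_1,\dots,a_j}\sigma_{a_1}\cdots\sigma_{a_j}E(gu_{a_1}\cdots u_{a_j})E(g'u'_{a_1}\cdots u'_{a_j}).\tag{5}$$
For $j=1$, its modulus is at most $\eta$.

For $j=2$, write $E(gu_au_b)=\delta_{ab}E(g)+A_{ab}$ with $\|A\|_F\le C$, and define $A'$ similarly. Eq. 5 differs from $\rho E(g)E(g')$ by at most
$$\sum_a\sigma_a^2(|A_{aa}|+|A'_{aa}|)+\eta^2\|A\|_F\|A'\|_F\le C\eta.$$

For $j=3$, put $m_a=E(gu_a)$ and write
$$E(gu_au_bu_c)=B_{abc}+m_a\delta_{bc}+m_b\delta_{ac}+m_c\delta_{ab}.$$
The array $B$ is symmetric. We have $\sum_a|m_a|^2\le1$, and Eq. 4 with $f=gu_a$ gives $\sum_{b,c}|B_{abc}|^2\le C$ for each $a$. Since $3\sigma_a\sigma_b\sigma_c\le\sigma_a^3+\sigma_b^3+\sigma_c^3$, it follows that
$$\sum_{a,b,c}\sigma_a\sigma_b\sigma_c|B_{abc}|^2\le C\sum_a\sigma_a^3\le C\eta.$$
Also, $\sum_{a,b,c}\sigma_a\sigma_b\sigma_c|m_a\delta_{bc}|^2\le\eta$. The same bounds hold for $g'$, so Schwarz's inequality bounds Eq. 5 by $C\eta$.

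Finally, (A-i) gives $E\{(v^Tw)^4\}=3\|v\|^4+\sum_s\{E(w_s^4)-3\}v_s^4$ for fixed $v$. Take $v=Mw'$. Then $E\|v\|^4=\rho^2+O(\|M^TM\|_F^2)$ and $\sum_sE(v_s^4)\le C\|MM^T\|_F^2$. Both squared norms are at most $\eta^2$. □

*Proof of Theorem 3* For each $s=1,2,\dots$, take a centered observation $y_{is}$ from every $\pi_i$, all independent. For $s\ne t$, let $H_{st}$ be the $k\times k$ matrix with entries
$$H_{st}^{ij}=y_{is}^Ty_{jt}/(F_iF_j)^{1/2}.$$
Lemma 1 applies to each entry with
$$\rho_{ij}=\frac{\mathrm{tr}(\Sigma_i\Sigma_j)}{F_iF_j}\le1,\qquad\eta^2\le\frac{\lambda_{i1}\lambda_{j1}}{F_iF_j}\to0.$$
Let $i(s)$ be the population of $y_s$. Then $(U_e)_e$ has the law of $(d_eH_{st}^{i(s)i(t)})_e$, where $d_e=a_e(F_{i(s)}F_{i(t)}/K)^{1/2}$. Within a population, $d_e=c_e$. Between two populations, $|d_e|$ is at most the geometric mean of the two within-population values. Hence $|d_e|\le1$.

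Pass to a subsequence along which the $d_e$s and $\rho_{ij}$s converge and the infinite array $(H_{st})$ converges in distribution. We keep the same symbols for the limits. The limit array is jointly exchangeable, and its subarrays on disjoint index sets are independent. By the Aldous–Hoover theorem (Aldous 1981; Kallenberg 2005, Chapter 7), such an array has a representation
$$H_{st}=f(\xi_s,\xi_t,\xi_{\{s,t\}})$$
with all the $\xi$s i.i.d. uniform. In particular, the $H_{st}$, $s<t$, are independent given $\xi_1,\xi_2,\dots$.

Fix $i,j$ and write $h_{st}=H_{st}^{ij}$. Let $\chi(x)$ be one of $x$, $x^2-\rho_{ij}$ and $x^3$, and let $m=E\{\chi(h_{12})\mid\xi_1,\xi_2\}$. We show that $m=0$. Let $\mathcal F$ be the completed $\sigma$-field generated by the $H_{st}$ with $\{s,t\}\ne\{1,2\}$.

Let $\ell$ be a finite real linear combination of entries of these matrices. For finite $p$, condition on all observations with $s\ge3$. Then $e^{\mathrm i\ell}$ is a function of the observations with $s=1$ times a function of those with $s=2$, both of modulus one. Lemma 1 gives $E\{\chi(h_{12})e^{\mathrm i\ell}\}\to0$. The fourth moments of $h_{12}$ are bounded, so this expectation is zero for the limit array. Since $\ell$ is arbitrary,
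$$E(m\mid\mathcal F)=E\{\chi(h_{12})\mid\mathcal F\}=0.$$

It remains to show that $m$ is $\mathcal F$-measurable. Let $\chi_L$ be $\chi$ truncated to $[-L,L]$. Let $\mathcal K$ be the operator on $L^2[0,1]$ with kernel
$$m_L(u,v)=E\{\chi_L(h_{12})\mid\xi_1=u,\xi_2=v\}.$$
For $r\ge1$, consider the product
$$\chi_L(h_{1t_1})\chi_L(h_{s_1t_1})\chi_L(h_{s_1t_2})\cdots\chi_L(h_{s_rt_r})\chi_L(h_{s_r2})$$
along a path of length $2r+1$ from 1 to 2 with distinct inner indices exceeding 2. Average it over infinitely many paths with disjoint inner indices. By the conditional law of large numbers, the average converges to the kernel of $\mathcal K(\mathcal K^*\mathcal K)^r$ at $(\xi_1,\xi_2)$. That variable is therefore $\mathcal F$-measurable.

The operators $\mathcal K\{I-(I-\mathcal K^*\mathcal K/L^2)^r\}$ are linear combinations of the preceding ones, and they converge to $\mathcal K$ in Hilbert–Schmidt norm as $r\to\infty$. Hence $m_L(\xi_1,\xi_2)$ is $\mathcal F$-measurable. So is its $L^1$ limit $m$ as $L\to\infty$, and thus $m=0$.

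Lemma 1 and Fatou's lemma give $E(h_{12}^4)\le3\rho_{ij}^2$. If $\rho_{i(s)i(t)}>0$, put $X_e=H_{st}^{i(s)i(t)}/\rho_{i(s)i(t)}^{1/2}$. Otherwise $\bar c_e=0$ and $U_e\to0$ in probability, and we let $X_e$ be an independent symmetric sign. □

The next construction uses $\mathbb Z_4$-valued quadratic forms, as in Hammons et al. (1994) and Calderbank et al. (1997). The case $l=1$ gives the Kerdock code.

**Lemma 2** *Let $q$ be an odd power of 2, let $l$ be odd and put $r=2q^l$. There is a random vector $w\in\{-1,1\}^r$ whose mixed moments of order at most four equal those of independent symmetric signs. For independent copies $w^{(1)},w^{(2)},\dots$, the variables $h_{st}=w^{(s)T}w^{(t)}/r^{1/2}$, $s<t$, are pairwise independent, and*
$$P(|h_{st}|=1)\ge1-\frac1{q-1},\qquad P(|h_{st}|=\sqrt{2q})\ge\frac1{2q}\Big\{\frac{1-q^{-l}}{q-1}-\frac1{(q-1)^2}\Big\}.$$

*Proof* For a symmetric $l\times l$ matrix $A$ over $\mathbb F_q$, put $B_A(u,v)=\mathrm{Tr}(u^TAv)\in\mathbb F_2$. Consider the additive group of maps $Q:\mathbb F_q^l\to\mathbb Z_4$ such that, for some $A$,
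$$Q(u+v)-Q(u)-Q(v)+Q(0)=2B_A(u,v)\quad\text{for all }u,v.\tag{6}$$
Every $A$ occurs. To see this, choose a basis over $\mathbb F_2$, lift the matrix of $B_A$ to a symmetric integer matrix, and take its quadratic form modulo 4. The group also contains the constants and twice every $\mathbb F_2$-linear functional.

Let $Q$ be uniform on this group, so that $A$ is uniform. Put $\zeta_v=\mathrm i^{Q(v)}$, and let $w$ consist of the real and imaginary parts of the numbers $(1+\mathrm i)\zeta_v$.

We first check the moments. A nonempty product of at most four factors $\zeta_v^{\pm1}$ is a character of the group, so its mean is zero unless it is identically one. Suppose that it is identically one. The constants force the exponents to sum to zero modulo 4, and the linear functionals force the points to sum to zero. With two factors, the product must be $\zeta_v\zeta_v^{-1}$. With four factors, write the points as $v$, $v+a$, $v+b$, $v+a+b$. There are two cases.

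- If the exponents are $(+,-,-,+)$, the product is $(-1)^{B_A(a,b)}$. This is identically one only if $a=0$ or $b=0$, since $Ab$ is uniform for $b\ne0$.
- If the exponents are equal, we use $2Q(u)=2Q(0)+2B_A(u,u)$, which follows from Eq. 6. The product is $(-1)^{B_A(a,a)+B_A(a,b)+B_A(b,b)}$. Taking $A$ diagonal gives $a_j^2+a_jb_j+b_j^2=0$ for every coordinate $j$. As $x^2+x+1$ has no root in $\mathbb F_q$, we get $a=b=0$.

Thus the moments agree with those of independent uniform fourth roots of unity. For such roots, the coordinates of $w$ would be independent symmetric signs.

Next, $h_{st}$ is a function of $Q^{(s)}-Q^{(t)}$, and these differences are uniform and pairwise independent. So $h_{st}$ has the law of $h=2\,\mathrm{Re}(\Theta)/r^{1/2}$, where $\Theta=\sum_v\mathrm i^{Q(v)}$. By Eq. 6,
$$|\Theta|^2=q^l\sum_{u\in\ker A}\mathrm i^{Q(u)-Q(0)}.$$
Given $A$, the summand is a uniformly distributed character of $\ker A$. Note that a Gaussian integer of norm $2^m$ is a unit times $(1+\mathrm i)^m$.

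If $A$ is nonsingular, $|\Theta|^2=q^l$ is an odd power of 2, and hence $|h|=1$. If $\ker A$ has dimension one, then with probability $1/q$ we have $|\Theta|^2=q^{l+1}$, an even power of 2. In that event $\Theta$ is real with probability $1/2$, because adding 1 to $Q$ multiplies $\Theta$ by $\mathrm i$. When it is real, $|h|=\sqrt{2q}$.

Let $J$ be the number of one-dimensional subspaces of $\ker A$. A given nonzero vector lies in $\ker A$ with probability $q^{-l}$, and two given linearly independent vectors do so with probability $q^{1-2l}$. Hence
$$E(J)=\frac{1-q^{-l}}{q-1},\qquad E\{J(J-1)\}\le\frac q{(q-1)^2}.$$
We have $P(J=0)\ge1-E(J)$. Since $J\ge2$ implies $J-1\ge q$, we also have $P(J=1)\ge E(J)-E\{J(J-1)\}/q$. These give the two bounds. □

*Proof of Theorem 4* Use Lemma 2 with $l=1$ and the largest admissible $q$ such that $r\le p$. Let $\Gamma_i=(I_r,O)^T$. Then (A-i) and (A-ii) hold, and $P(|U_e|=|c_e|)\to1$. In any limit given by Theorem 3, each $X_e$ takes the values $\pm1$ and has conditional mean zero. By conditional independence, the $X_e$s are independent symmetric signs. □

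From now on, for a limit given by Theorem 3, we put $S=\sum_e\bar c_eX_e$, $\bar S_0=\sum_e\bar c_e\varepsilon_e$ and $\bar\gamma=\max_e|\bar c_e|$.

*Proof of Theorem 5* Let $X$ have first three moments $0,1,0$, and let $g(x)=f(a+cx)$. Let $g_3$ be the cubic that agrees with $g$ and $g'$ at $\pm1$. Then $g(x)-g_3(x)$ is $(x^2-1)^2$ times a fourth divided difference of $g$. This is nonnegative because $g'''$ is nondecreasing. Hence
$$E\{g(X)\}\ge E\{g_3(X)\}=\{g(1)+g(-1)\}/2.$$
Conditionally on $\xi$, replace the $X_e$s by signs one at a time. We obtain
$$E\{f(S)\}\ge E\{f(\bar S_0)\}.\tag{7}$$
The function $f$ is bounded below by its cubic Taylor polynomial at zero, and the fourth moments of $D/K^{1/2}$ are bounded by Lemma 1. Fatou's lemma and Eq. 7 give the inequality along every subsequence of Theorem 3, which is enough. The last assertion follows from Theorem 4 and uniform integrability. □

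**Lemma 3** *Let $1<u_0<\pi$. There is $c_0>0$ such that every $X$ with first three moments $0,1,0$ and $E(X^4)\le4$ satisfies*
$$1-|E(e^{\mathrm iuX})|\ge c_0u^2\quad\text{for }|u|\le u_0.$$

*Proof* For $|u|\le1$, Taylor's theorem gives $|E(e^{\mathrm iuX})|\le1-u^2/2+u^4/6\le1-u^2/3$. The laws in question form a weakly compact set. It therefore suffices to exclude $|E(e^{\mathrm iuX})|=1$ for $0<|u|<\pi$, that is, to exclude a lattice of span greater than 2.

Suppose that $X$ lies on a lattice. Let $a\le0<b$ be consecutive lattice points, and put $\theta=-ab\ge0$. Then $Y=(X-a)(X-b)\ge0$, and
$$E(Y)=1-\theta,\qquad E(XY)=-(a+b),\qquad E(X^2Y)\le4-\theta.$$
Schwarz's inequality gives $(a+b)^2\le4(1-\theta)$. Hence $(b-a)^2=(a+b)^2+4\theta\le4$. □

**Lemma 4** *Along a subsequence given by Theorem 3, $(D/K^{1/2},\widehat K/K)\Rightarrow(S,V)$, where $V\ge0$ and*
$$V-1=\sum_{e,f}P_{ef}(X_eX_f-\delta_{ef})\tag{8}$$
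*for a nonrandom symmetric matrix $(P_{ef})$. Moreover, $\sum_{e,f}|P_{ef}|\le64$ and $E\{(V-1)^2\}\le C\bar\gamma^2$ with an absolute constant $C$.*

*Proof* To each $e=\{s,t\}$ attach disjoint sets $A\ni s$ and $B\ni t$. Within a population they are the two ECDM halves. Between populations they are the two whole samples. For an array $z$ indexed by pairs, put
$$L_e(z)=z_{st}-\bar z_{sB}-\bar z_{At}+\bar z_{AB},\qquad u_e=\frac{|A||B|}{(|A|-1)(|B|-1)}\le4,$$
where a bar denotes the average over the indicated sets. The definition of $\widehat K$ gives $\widehat K/K=\Psi(U)$, where $\Psi(z)=\sum_eu_eL_e(z)^2$. So we may take $V=\Psi((\bar c_eX_e)_e)=\sum_{e,f}P_{ef}X_eX_f$.

All pairs occurring in $L_e$ have the same weight $\bar c_e$. The coefficients of $L_e$ have absolute sum at most 4 and sum of squares $1/u_e$. Hence $\sum|P_{ef}|\le64$ and $\sum P_{ee}=1$, which gives Eq. 8.

We claim that $\Psi(z)\le C\|z\|^2$. Between two populations, $(L_e)$ is an orthogonal projection. Within $\pi_i$, bound $L_e(z)^2$ by four times the sum of $z_{st}^2$ and the three corresponding averages of squares. Note that $|A|,|B|\ge n_i/3$. A given $z_f^2$ enters the one-index averages for at most $2n_i$ pairs $e$, with weights at most $3/n_i$. It enters the two-index average for at most $n_i^2/2$ pairs, with weights at most $9/n_i^2$. This proves the claim.

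Thus $(P_{ef})$ is nonnegative definite, with trace one and operator norm at most $C\bar\gamma^2$. By Theorem 3, the variables $X_eX_f-\delta_{ef}$ for distinct unordered pairs $\{e,f\}$ are orthogonal. Hence $E\{(V-1)^2\}\le2\sum P_{ef}^2\le C\bar\gamma^2$. □

**Lemma 5** *Let $1<u_0<\pi$ and $\Lambda=\log(1/\bar\gamma)$. There are constants $C$ and $\gamma_0>0$, depending only on $k$ and $u_0$, such that for $\bar\gamma\le\gamma_0$ and all $x$*
$$P(S\le xV^{1/2})\le\Phi(x)+\frac\pi{u_0}\bar\gamma\phi(x)+C\bar\gamma^2\Lambda^5,$$
$$P(S<xV^{1/2})\ge\Phi(x)-\frac\pi{u_0}\bar\gamma\phi(x)-C\bar\gamma^2\Lambda^5.$$
*The same bounds hold with $V$ replaced by 1.*

*Proof* Changing the signs of $x$ and of all the $X_e$s turns the first bound into the second. The case $V=1$ corresponds to $P_{ef}=0$ in Eq. 8. By monotonicity, we may assume that $|x|\le\Lambda$.

Fix a function $\omega$ with bounded continuous first and second derivatives such that $\omega(v)=v^{1/2}-1$ for $v\ge1/2$. Put $Y=S-x\omega(V)$. By Lemma 4,
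$$P(S\le xV^{1/2})\le P(Y\le x)+C\bar\gamma^2.$$

Let $\psi$ be the characteristic function of $Y$. The inequality of Prawitz (1972) states that, for any random variable $Y$ and any $\tau>0$,
$$P(Y\le x)\le\frac12+\text{p.v.}\int_{-\tau}^\tau e^{-\mathrm ixt}\frac1\tau\mathcal J\Big(\frac t\tau\Big)\psi(t)\,dt,$$
where
$$\mathcal J(u)=\frac{1-|u|}2+\frac{\mathrm i}2\Big\{(1-|u|)\cot\pi u+\frac{\mathrm{sgn}\,u}\pi\Big\}=\frac{\mathrm i}{2\pi u}+\frac12+O(|u|)\qquad(|u|<1).$$
With $e^{-t^2/2}$ in place of $\psi$, the right side is $\Phi(x)+\pi\phi(x)/\tau+O(\tau^{-2})$ by Fourier inversion. Take $\tau=u_0/\bar\gamma$. It remains to prove that
$$\int_{-\tau}^\tau\frac{|\psi(t)-e^{-t^2/2}|}{|t|}dt\le C\bar\gamma^2\Lambda^5.\tag{9}$$

Write $\psi(t)=E\{e^{\mathrm itS}g(V)\}$, where $g(v)=e^{-\mathrm itx\omega(v)}$. Then $|g'|\le C|t|\Lambda$ and $|g''|\le C(|t|+t^2)\Lambda^2$. Put
$$\psi_e=E(e^{\mathrm it\bar c_eX_e}\mid\xi),\qquad m_e=E(X_e^4\mid\xi).$$

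*The range $|t|\le\Lambda$.* With $u=t\bar c_e$, Eq. 2 and Taylor's theorem give
$$|\psi_e-e^{-u^2/2}|\le\frac{(m_e+3)u^4}{24},\qquad|E(X_ee^{\mathrm iuX_e}\mid\xi)|\le|u|,$$
$$|E\{(X_e^2-1)e^{\mathrm iuX_e}\mid\xi\}|\le\frac{(m_e+1)u^2}2.$$
By conditional independence, $E(m_e)\le3$ and Lemma 4, it follows that
$$|E(e^{\mathrm itS})-e^{-t^2/2}|\le C\bar\gamma^2t^4,\qquad|E\{(V-1)e^{\mathrm itS}\}|\le C\bar\gamma^2t^2.$$
Expanding $g$ to first order at 1, we obtain
$$|\psi(t)-e^{-t^2/2}|\le C\bar\gamma^2\Lambda^3|t|.\tag{10}$$

*The range $\Lambda<|t|\le\tau$.* We integrate over only a part of the summands, whose size depends on $t$. This device is familiar from the study of Student's statistic (Bentkus and Götze 1996).

Let $K_i=2b_i^4F_i^2/\{n_i(n_i-1)\}$. Since $K^{1/2}\le\sum_iK_i^{1/2}$, there is a population $\pi_i$ whose within-population pairs satisfy $\sum\bar c_e^2\ge k^{-2}$. In particular, $n_i\ge1/(k\bar\gamma)$.

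As $m_e\ge1$ and $E(m_e)\le3$, we have $P(m_e\le4)\ge1/3$. The proportion of pairs within $\pi_i$ that have $m_e\le4$ is a U-statistic in the $\xi_s$s. By the inequality of Hoeffding (1963), it is at least $1/6$ outside an event of probability at most $\exp(-\lfloor n_i/2\rfloor/18)$. Lemma 3 then gives
$$\sum_e(1-|\psi_e|)\ge c_0t^2\quad\text{with probability at least }1-e^{-c_0/\bar\gamma}.\tag{11}$$

Form a random set $I$ by including each pair with probability $\theta=\Lambda^2/t^2$, independently of everything else. Let $V_1$ be the sum of the terms in Eq. 8 with $e\in I$ or $f\in I$, and put $V_0=V-V_1$. By orthogonality, $E(V_1^2)\le2\theta E\{(V-1)^2\}\le C\theta\bar\gamma^2$. Hence
$$\psi(t)=E\{e^{\mathrm itS}g(V_0)\}+E\{e^{\mathrm itS}g'(V_0)V_1\}+O(\bar\gamma^2\Lambda^4).$$

Consider the contribution of the term $(e,f)$ of $V_1$, given $\xi$ and $I$. The variables $X_{e'}$ with $e'\in I\setminus\{e,f\}$ occur only in $e^{\mathrm itS}$. So the modulus of this contribution is at most
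$$C|t|\Lambda|P_{ef}|\prod_{e'\in I\setminus\{e,f\}}|\psi_{e'}|.$$
The mean of this product over $I$ is at most $\exp\{2-\theta\sum_{e'}(1-|\psi_{e'}|)\}$. The term $E\{e^{\mathrm itS}g(V_0)\}$ is bounded in the same way. From Eq. 11 and $\sum|P_{ef}|\le64$, we obtain
$$|\psi(t)|\le C\tau\Lambda\big(e^{-c_0\Lambda^2}+e^{-c_0/\bar\gamma}\big)+C\bar\gamma^2\Lambda^4\le C\bar\gamma^2\Lambda^4.\tag{12}$$
Eqs. 10 and 12 give Eq. 9. □

*Proof of Theorem 6* For (a), choose $u_0$ so that $(\pi/u_0-1)\phi(0)\le\epsilon/4$. By Eq. 1, we can then choose $n_0$ so that $\bar\gamma\le\gamma_0$ and $C\bar\gamma\Lambda^5\le\epsilon/4$ in Lemma 5.

Suppose that the assertion fails at points $x_p$ along a sequence $p\to\infty$. Take a subsequence as in Theorem 3 along which $x_p\to x\in[-\infty,\infty]$. If $x$ is finite, the portmanteau theorem puts all limit points of $G(x_p)$ between $P(S<xV^{1/2})$ and $P(S\le xV^{1/2})$, with $V=1$ when $K$ is used. If $x$ is infinite, we compare with finite points by monotonicity and set $\phi(x)=0$. In either case, Lemma 5 gives
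$$\limsup|G(x_p)-\Phi(x_p)|\le\bar\gamma\{\phi(x)+\epsilon/2\}.$$
Since $\bar\gamma>0$, this is a contradiction.

For (b), part (a) and Eq. 1 give $\limsup n\Delta_{\mathbf n}\le\sqrt2\,\phi(0)=1/\sqrt\pi$.

For the lower bound, suppose that $n_1=n$. Take the Kerdock population for every $\pi_i$, but multiply it by $1/p$ when $i\ne1$. Then $\bar c_e=N^{-1/2}$ within $\pi_1$, and the other weights vanish. As in Theorem 4, $N^{1/2}S$ is a sum of $N$ signs. It takes no value in $(j,j+2)$, where $j=0$ for even $N$ and $j=-1$ for odd $N$.

For $0<\epsilon<1$, put $x_1=(j+\epsilon)/N^{1/2}$ and $x_2=(j+2-\epsilon)/N^{1/2}$. The event $x_1V^{1/2}\le S\le x_2V^{1/2}$ requires $|V^{1/2}-1|\ge\epsilon/2$. By Lemma 4,
$$\limsup_{p\to\infty}\{G(x_2)-G(x_1)\}\le C/(\epsilon^2N).$$
On the other hand, $\Phi(x_2)-\Phi(x_1)\sim2(1-\epsilon)/(2\pi N)^{1/2}$ as $n\to\infty$. The error at one of the two points is at least half the discrepancy. Hence $\liminf n\Delta_{\mathbf n}\ge(1-\epsilon)/\sqrt\pi$, and we let $\epsilon\to0$. □

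*Proof of Theorem 7* Let $f_a(x)=(|x|-a)_+^4$. Both $f_a(x)$ and $x^4-f_a(x)$ have continuous nondecreasing third derivatives. By Theorem 3, $E(S^4)\le3$. Also, $E(\bar S_0^4)=3-2\sum_e\bar c_e^4$. Applying Eq. 7 to $x^4-f_a(x)$ gives
$$E\{f_a(S)\}\le E\{f_a(\bar S_0)\}+2\sum_e\bar c_e^4.$$
The argument for Eq. 7, applied to $f_a$ and independent standard normal summands, gives $E\{f_a(\bar S_0)\}\le E\{f_a(Z)\}$. Eq. 3 now follows from Eq. 1, Markov's inequality and the portmanteau theorem. Taking $a=t^{1/2}$ gives $\limsup t^4P_{\mathbf n}(t)\le2/N$.

For the lower bound, fix a large $q$ in Lemma 2, and let $l\to\infty$ be the largest odd integer with $2q^l\le p$. Let $\Gamma_i=(I_r,O)^T$. Again suppose that $n_1=n$, and multiply the other populations by $1/p$. Then
$$D/K^{1/2}=N^{-1/2}\sum_eh_e+o_p(1),$$
where the sum is over the $N$ pairs within $\pi_1$.

Consider the $N$ disjoint events on which one $|h_e|$ equals $\sqrt{2q}$ and all the others equal 1. On each of them, $|\sum_eh_e|\ge\sqrt{2q}-N+1$. By pairwise independence and the union bound, each has probability at least
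$$P(|h_e|=\sqrt{2q})\{1-N/(q-1)\}.$$
With $t_q=(\sqrt{2q}-N)/N^{1/2}$, Lemma 2 therefore gives
$$P_{\mathbf n}(t_q)\ge\frac N{2q^2}\{1+o(1)\}=\frac{2+o(1)}{Nt_q^4}\quad\text{as }q\to\infty.$$
This proves the assertion on the upper limit. Since $P_{\mathbf n}$ is nonincreasing and $t_{4q}/t_q\to2$, the lower limit is at least $2/(16N)$. □

*Proofs of Corollaries 1 and 3* Let $z>0$ and $\beta>1$, and put $x=z+\beta\gamma$. Note that $\Phi(x)-\Phi(z)\ge\beta\gamma\phi(x)$. Theorem 6(a) with $\epsilon=(\beta-1)\phi(z+\beta)$ gives, for $n\ge n_0$ and large $p$,
$$G(z+\beta\gamma)\ge\Phi(z),\qquad G(-z-\beta\gamma)\le\Phi(-z).\tag{13}$$
By Eq. 1, $1.05\gamma\le1.5/n$ for large $n$. This proves Corollary 1.

For Corollary 3, put $z=z_{\alpha/2}$ and $\kappa_i=\sqrt2b_i^2F_i$. We have
$$\frac\delta z=\sum_i\frac{\kappa_i}{C_i-1}\ge\sum_i\frac{\kappa_i}{n_i-2},\qquad K^{1/2}\le\sum_i\frac{\kappa_i}{\{n_i(n_i-1)\}^{1/2}},\qquad\gamma K^{1/2}\le\sum_i\frac{\sqrt2\,\kappa_i}{n_i(n_i-1)}.$$
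Since $n_i(n_i-1)/(n_i-2)-\{n_i(n_i-1)\}^{1/2}\ge3/2$, it follows that
$$\delta/K^{1/2}\ge z+\beta\gamma,\qquad\beta=3z/(2\sqrt2).$$
For $\alpha\le1/3$ we have $z>0.96$, so that $\beta>1$. Eq. 13 completes the proof. □

*Proof of Corollary 2* Put $z=z_{\alpha/2}$. Since $P(|Z|>z+u)\le\alpha e^{-zu}$ for $u\ge0$, we have $E\{(|Z|-z)_+^4\}\le24\alpha/z^4$. Eq. 3 with $a=z$ gives the first assertion.

If $P_{\mathbf n}(t)\le\alpha$ and $\alpha\to0$, Theorem 7 forces $t\to\infty$ and then $t\ge\{1+o(1)\}(8N\alpha)^{-1/4}$. The second assertion follows from $t_\alpha\sim\{2/(N\alpha)\}^{1/4}$. □

## References

Aldous DJ (1981) Representations for partially exchangeable arrays of random variables. J Multivar Anal 11:581–598

Aoshima M, Yata K (2011) Two-stage procedures for high-dimensional data. Seq Anal 30:356–399

Aoshima M, Yata K (2015) Asymptotic normality for inference on multisample, high-dimensional mean vectors under mild conditions. Methodol Comput Appl Probab 17:419–439

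Bentkus V, Götze F (1996) The Berry–Esseen bound for Student's statistic. Ann Probab 24:491–503

Calderbank AR, Cameron PJ, Kantor WM, Seidel JJ (1997) $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. Proc Lond Math Soc 75:436–480

Chan CH, Kung E, Xiong M (2019) Random matrices from linear codes and Wigner's semicircle law. IEEE Trans Inf Theory 65:6001–6009

Chen SX, Qin YL (2010) A two-sample test for high-dimensional data with applications to gene-set testing. Ann Stat 38:808–835

Denuit M, Lefèvre C, Shaked M (1998) The $s$-convex orders among real random variables, with applications. Math Inequal Appl 1:585–613

Döbler C, Peccati G (2019) Quantitative CLTs for symmetric U-statistics using contractions. Electron J Probab 24, paper 5

Eaton ML (1970) A note on symmetric Bernoulli random variables. Ann Math Stat 41:1223–1226

Esseen CG (1956) A moment inequality with an application to the central limit theorem. Skand Aktuarietidskr 39:160–170

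Hall P, Marron JS, Neeman A (2005) Geometric representation of high dimension, low sample size data. J R Stat Soc B 67:427–444

Hammons AR, Kumar PV, Calderbank AR, Sloane NJA, Solé P (1994) The $\mathbb Z_4$-linearity of Kerdock, Preparata, Goethals, and related codes. IEEE Trans Inf Theory 40:301–319

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30

Kallenberg O (2005) Probabilistic symmetries and invariance principles. Springer, New York

Kerdock AM (1972) A class of low-rate nonlinear binary codes. Inf Control 20:182–187

Li J (2023) Finite sample t-tests for high-dimensional means. J Multivar Anal 196:105183

Lidl R, Niederreiter H (1997) Finite fields, 2nd edn. Cambridge University Press, Cambridge

Prawitz H (1972) Limits for a distribution, if the characteristic function is given in a finite domain. Skand Aktuarietidskr 55:138–154

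Pruss AR (1998) A bounded $N$-tuplewise independent and identically distributed counterexample to the CLT. Probab Theory Relat Fields 111:323–332

Shevtsova IG (2010) An improvement of convergence rate estimates in the Lyapunov theorem. Dokl Math 82:862–864

Wang R, Xu W (2022) An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. Biometrika 109:1117–1132

Xu M, Zhang D, Wu WB (2014) $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244
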